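# What Is Validation Worth? Exchange Rates for K-fold and Progressive Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

K-fold and progressive validation each output a randomized hypothesis and an estimate of its error. We ask how many *fresh* test examples that estimate is worth. Blum, Kalai and Langford showed that, in variance, progressive validation on $s$ examples is worth $s$ fresh ones, and noted that their proof does not extend to higher moments. We show that the statement itself fails, and we find what replaces it. As the order of the moment grows, the worst-case worth of progressive validation tends to exactly $s/(4e)$ fresh examples. For $k\ge3$, the worth of k-fold validation on $n$ examples tends to exactly $n/(ek\ln k)$. The logarithm is absent from the variance but present in every higher moment.

The upper bounds hold for every classification algorithm, however rare its mistakes. Both limits are attained by algorithms that are insensitive to example ordering. For progressive validation, the reason is that such an algorithm can recover its own past test scores from an unordered training set and then carry out optional stopping.

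## 1 INTRODUCTION

The simplest way to judge a hypothesis is to try it on new data. When data is scarce, the same examples must serve for both training and testing, and one would like to know what this economy costs.

Blum, Kalai and Langford [1] study two ways of economizing. The *k-fold procedure* tests each of $k$ folds on a hypothesis trained on the others. The *progressive validation procedure* tests examples one at a time, moving each into the training set once it has been used. Both return a meta-hypothesis that answers each query with one of the tested hypotheses, chosen at random.

There is a natural benchmark for either procedure: keep the meta-hypothesis, discard the estimate, and test again on a fresh hold-out. It is proved in [1, Theorem 5] that progressive validation has no more variance than this benchmark at equal test size. The higher moments, which govern large discrepancies, are left unresolved. The k-fold results of [1] do cover all moments, but against a different benchmark, namely a hold-out that tests just one of the $k$ hypotheses.

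We ask for the *exchange rate*. This is the factor by which the fresh hold-out must shrink before the validation estimate is at least as accurate, in the $p$th moment, for every learning algorithm. We prove that, as $p\to\infty$,

$$\text{progressive rate}\longrightarrow 4e,\qquad\text{k-fold rate (per fold)}\longrightarrow e\ln k\quad(k\ge3).$$

Insensitivity to example ordering is the assumption under which k-fold validation strictly beats the hold-out in [1], and it is now known to reduce the variance by a factor approaching $e$ [5, 14]. One might expect it to improve these limits too. We show that it improves neither.

## 2 PRELIMINARY DEFINITIONS

Examples are drawn i.i.d. and labelled by a target $f:X\to\{0,1\}$. The error of a hypothesis $h$ on $x$ is $|h(x)-f(x)|$. Hypotheses take values in $\{0,1\}$, except in Theorem 4, which allows values in $[0,1]$.

In the k-fold procedure, $s=n/k$ is the fold size, and $h_i$ is trained on all folds but the $i$th. In progressive validation, $s$ is the number of test examples, and $h_i$ is trained on everything preceding the $i$th of them. In both cases $\hat e_i$ and $\bar e_i$ are the measured and true errors of $h_i$, and $\hat e$ and $\bar e$ are their averages over $i$. Thus $\bar e$ is the true error of the meta-hypothesis. Let $\hat e'_r$ be its measured error on $r$ fresh examples, with a new random $h_i$ for each example.

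For $p\ge2$, the *exchange rate* is the infimum of those $c$ for which

$$E|\hat e-\bar e|^p\le E|\hat e'_{\lfloor s/c\rfloor}-\bar e|^p \tag{1}$$

holds for all learning problems and algorithms once $s\ge s_0(p,c)$. We write it $c_P(p)$ for progressive validation and $c_K(p)$ for the k-fold procedure with a given $k$. By Jensen's inequality, increasing $c$ preserves (1). Both rates are at most 1 when $p=2$, by [1] and the concavity used next.

Put $M=s(\hat e-\bar e)$, and let $V$ be $s$ times the average of $\bar e_i(1-\bar e_i)$. By concavity, $V\le s\bar e(1-\bar e)$.

We write $\|Y\|_p=(E|Y|^p)^{1/p}$, and $\gamma_p=\|Z\|_p$ for a standard normal $Z$, so that $\gamma_p^2\sim p/e$. Let $\phi(\lambda)=e^\lambda-1-\lambda$. The ratio $\phi(\lambda)/\lambda^2$ is increasing and convex for $\lambda>0$. Bennett's bound says that a centered $Y$ with $|Y|\le1$ has $\ln Ee^{\pm\lambda Y}\le\operatorname{Var}(Y)\phi(\lambda)$.

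Finally, let $\psi(v)=\|\mathrm{Poisson}(v)-v\|_p$. This function is continuous and increasing, and for every integer $j\ge0$,

$$\psi(v)^p\ge|j-v|^pe^{-v}v^j/j!. \tag{2}$$

Comparison with the variance, together with the case $j=1$ when $v\le1/2$, gives

$$\psi(v)^p\ge\max\{v^{p/2},\,2^{-p-1}v\}. \tag{3}$$

**Lemma 1** *A fresh hold-out has asymptotically Poisson moments. For fixed $p$ and $c$, uniformly over problems and algorithms as $s\to\infty$,*

$$s^pE|\hat e'_{\lfloor s/c\rfloor}-\bar e|^p=(1+o(1))\,c^p\,E\,\psi\big(s\bar e(1-\bar e)/c\big)^p.$$

**Proof.** Let $r=\lfloor s/c\rfloor$ and $v=sq(1-q)/c$. We need $E|\mathrm{Bin}(r,q)-rq|^p\sim\psi(v)^p$ uniformly in $q$. By symmetry take $0<q\le1/2$, and pass to a subsequence on which $v$ has a limit in $[0,\infty]$. If the limit is 0, both sides are asymptotic to $v$. If it is positive and finite, the Poisson limit theorem applies. If it is infinite, both sides are asymptotic to $\gamma_p^pv^{p/2}$. In the last two cases Bennett's bound gives uniform integrability. ∎

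Consequently, an exchange rate is at most $c$ whenever every problem and algorithm satisfies

$$E|M|^p\le\tfrac12c^p\,E\,\psi(V/c)^p. \tag{4}$$

To verify (4) we use a more convenient function than $\psi$. Define the increasing function $\rho(v)$ by

$$v\,\phi\!\left(\frac p{e\rho(v)}\right)=\frac p{2e}.$$

**Lemma 2** *Fix $v_*>0$. As $p\to\infty$, we have $\rho(v)\le(1+o(1))\psi(v)$ uniformly for $v\ge v_*$.*

**Proof.** Let $S=\mathrm{Poisson}(v)-v$, and choose $\theta>0$ with $\theta v(e^\theta-1)=p$. Then $\theta=O(\ln p)$. Under the law tilted by $e^{\theta S-v\phi(\theta)}$, the variable $\theta S$ has mean $p$ and variance $\theta^2ve^\theta\le(1+\theta)p$. Put $\eta=2\sqrt{(1+\theta)/p}=o(1)$. By Chebyshev's inequality, $|\theta S-p|\le\eta p$ with tilted probability at least $3/4$. Undoing the tilt,

$$\psi(v)^p\ge\tfrac34\big((1-\eta)p/\theta\big)^pe^{v\phi(\theta)-(1+\eta)p}.$$

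So $\psi(v)\ge(1-o(1))N$, where $N=pe^{y-1}/\theta$ and $y=v\phi(\theta)/p$. Also

$$v\phi(p/(eN))=v\phi(\theta e^{-y})\le pye^{-2y}\le p/(2e),$$

which means that $\rho(v)\le N$. ∎

## 3 K-FOLD ANALYSIS

Picture an algorithm that is nearly always perfect, but outputs a flawed hypothesis on certain rare training sets. Usually at most one of its $k$ runs is flawed. The meta-hypothesis then dilutes the flaw by a factor of $k$, and a fresh hold-out sees little noise. More rarely, all $k$ runs are flawed, and the algorithm can arrange for this to happen just when every fold is unrepresentative. A fresh hold-out does not share that bad luck. This is consistent with [1, Theorem 1], whose hold-out tests an undiluted hypothesis.

To make this precise, assume $k\ge3$ and put $L=\ln k>1$. Let $X=\{0,1\}$, $\Pr[x=1]=q$ and $f\equiv0$. Let $Z_j$ be the standardized number of ones in fold $j$. Run $i$ outputs $h(x)=x$ if a switch $I_i$, determined by the other folds, equals 1. Otherwise it outputs $h\equiv0$. Write $J=\sum_iI_i$, so that $\bar e=qJ/k$.

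Our switches will be defined by linear inequalities in the $Z_j$. Let $s\to\infty$ and then $q\to0$ in (1). The central limit theorem gives

$$E\Big|\frac1k\sum_iI_iZ_i\Big|^p\le c_K(p)^{p/2}\,\gamma_p^p\,E(J/k)^{p/2}, \tag{5}$$

where the $Z_j$ are now independent standard normals.

**Theorem 1** *In every moment above the second, the k-fold estimate is worth $\Theta(n/(k\ln k))$ fresh examples. That is, for fixed $p>2$, $c_K(p)=\Theta(\ln k)$ as $k\to\infty$.*

**Proof.** For the lower bound, choose $z$ so that $\pi:=\Pr[Z\ge z]=k^{1-p/2}$. Then $z^2\sim(p-2)L$. Let $I_i=1$ when $Z_j\ge z$ for all $j\ne i$. The left side of (5) is at least $z^p\pi^k$, while

$$E(J/k)^{p/2}\le\pi^k+k\pi^{k-1}k^{-p/2}=2\pi^k.$$

Hence $c_K(p)\ge z^2/(2^{2/p}\gamma_p^2)$.

For the upper bound, take any algorithm. Let $M_i=s(\hat e_i-\bar e_i)$ and $V_i=s\bar e_i(1-\bar e_i)$, so that $M$ and $V$ are their averages. Sakhanenko's theorem [13] couples a sum of independent centered variables $Y_j$ to a normal variable of equal variance, so that the difference has $p$th absolute moment at most $C_p\sum E|Y_j|^p$. Applying it given $h_i$, we may write $M_i=\sqrt{V_i}Z_i+\Delta_i$. Here $Z_i$ is standard normal and independent of $h_i$, and $E|\Delta_i|^p\le C_pEV_i$. With $z=\sqrt{pL}$,

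$$|M|\le z\sqrt V+\frac1k\sum_i\sqrt{V_i}\,(|Z_i|-z)_++\frac1k\sum_i|\Delta_i|.$$

Now $E(|Z|-z)_+^p\le e^{-z^2/2}\gamma_p^p=k^{-p/2}\gamma_p^p$, and $V_i\le kV$. Therefore

$$\|M\|_p\le(\sqrt{pL}+\gamma_p)\|\sqrt V\|_p+(C_pEV)^{1/p}.$$

By (3), this implies (4) when $c/L$ exceeds a constant depending only on $p$. ∎

The algorithm in that lower bound needs to know where the folds begin and end. For high moments it is enough to count the ones in the training set.

**Theorem 2** *For every $k\ge3$, $\liminf_{p\to\infty}c_K(p)\ge e\ln k$, even among deterministic algorithms insensitive to example ordering.*

**Proof.** Put $z=\sqrt{pL}$, and let $I_i=1$ when $\sum_{j\ne i}Z_j\ge(k-1)z$. The left side of (5) is at least $z^p\Pr[Z\ge z]^k=z^pe^{-kz^2/2-o(p)}$.

Suppose that $j\ge1$ specified switches are on. Adding their inequalities shows that a centered normal variable of variance $j(j-1)^2+(k-j)j^2$ is at least $j(k-1)z$. This has probability at most

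$$\exp\Big(-\frac{z^2}2\big(k-w(\ln j)\big)\Big),\qquad\text{where } w(x)=\frac{k-e^x}{1+(k-2)e^x}.$$

The function $w$ is a constant plus a positive multiple of $1/(1+(k-2)e^x)$, so it is convex for $x\ge0$. Since $w(0)=1$ and $w(L)=0$, we have $w(\ln j)\le\ln(k/j)/L$. The probability is thus at most $e^{-kz^2/2}(k/j)^{p/2}$.

Summing over sets of switches gives $E(J/k)^{p/2}\le2^ke^{-kz^2/2}$. Now (5) yields $c_K(p)\ge(1-o(1))z^2/\gamma_p^2$, which tends to $eL$. ∎

No algorithm does worse in the limit. To prove this, we give each fold an allowance that is affine in its variance, so that the allowances can be averaged.

**Theorem 3** *For every $k\ge3$,*

$$\lim_{p\to\infty}c_K(p)=e\ln k.$$

**Proof.** Fix $c>eL$. By Theorem 2 it suffices to prove (4) for all large $p$. With $M_i$ and $V_i$ as above, put $v_i=V_i/c$, $v=V/c$ and $\kappa=\sqrt{c/(eL)}>1$. Bennett's bound gives

$$\ln E[e^{\pm\lambda M_i/\kappa}\mid h_i]\le cv_i\phi(\lambda/\kappa)\le eLv_i\phi(\lambda). \tag{6}$$

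Let $A=2ck$ and $v_*=(2A)^{-2}$. Call fold $i$ *light* if $v_i/k\le v_*$, and *heavy* otherwise. For $R>0$, its allowance is

$$x_i(R)=\frac{eR}2\big(L+1+(L-1)u_i\big),$$

where $u_i=0$ for a light fold and $u_i=(2e/p)\,v_i\,\phi(p/(eR))$ for a heavy one. All these quantities are determined by $h_i$.

*Heavy folds.* Let $\rho_i=\rho(v_i/k)$. We claim that for $R\ge\rho_i$,

$$\Pr\big[|M_i|/\kappa>(1+1/p)x_i(R)\mid h_i\big]\le2(\rho_i/R)^{p+1}. \tag{7}$$

Write $u=u_i$ and $b=R/(\rho_i\sqrt k)$, and define

$$g(a)=\frac{2e\,v_i}{p\,a^2}\,\phi\Big(\frac{ap}{eR}\Big).$$

This function is increasing and convex, with $g(1)=u$ and $g(b\sqrt k)=b^{-2}$. In particular $u\le b^{-2}$. We will find $a>0$ such that

$$L+2\ln b+La^2g(a)\le a\big(L+1+(L-1)u\big). \tag{8}$$

At $\lambda=ap/(eR)$, this says that $eLv_i\phi(\lambda)-\lambda x_i(R)\le-p\ln(R/\rho_i)$. Markov's inequality and (6) then give (7).

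We use the inequality

$$2L+2\ln a\le(L+1)a+(L-1)/a, \tag{9}$$

whose sides differ by $(L-1)(a+1/a-2)+2(a-1-\ln a)\ge0$. There are three cases.

- If $u\ge1$, take $a=u^{-1/2}$. Then $b\le a\le1$ and $a^2g(a)\le1$, so (8) follows from (9).
- If $u\le1$ and $b\le1$, take $a=1$. The left side of (8) is at most $L+Lu\le L+1+(L-1)u$.
- If $b>1$, take $a=b$. Since $(b-1)/(b\sqrt k-1)\le k^{-1/2}$, convexity gives $g(b)\le(1-k^{-1/2})u+k^{-1/2}b^{-2}$. After this substitution, both sides of (8) are affine in $u\in[0,b^{-2}]$. At $u=b^{-2}$ the inequality is (9). At $u=0$ it holds because $L+L/\sqrt k+2\ln b\le L+1+2(b-1)\le b(L+1)$.

*Light folds.* We claim that, for large $p$,

$$E[|M_i|^p\mid h_i]\le e^p\psi(v)^p. \tag{10}$$

Put $y=v_i/k\le\min(v,v_*)$. Up to sign, $M_i$ is a centered binomial variable whose mean before centering is at most $2V_i=Ay<1$. So the left side of (10) is at most

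$$Ay+\sum_{j\ge1}j^p(Ay)^j/j!.$$

For $l=\lceil j/2\rceil$, the choice of $v_*$ gives $(Ay)^j\le2A\,2^{-j}y^l$. Hence this expression is at most $3A\,2^p\max_{l\ge1}l^py^l/l!$. By (2), that is at most $3Ae^y(2/(1-y))^p\psi(y)^p$. Since $2/(1-v_*)<e$, (10) follows.

*Averaging.* Let $R_0=\rho(v)$ if some fold is heavy, and $R_0=0$ otherwise. Lemma 2 gives $R_0\le(1+o(1))\psi(v)$, and every heavy fold has $\rho_i\le R_0$. If $R>R_0$, the $u_i$ average to at most 1, so the allowances average to at most $eLR$.

Put $Y=|M|/((1+1/p)\kappa eL)$. On the event $Y>R>R_0$, some fold has $|M_i|/\kappa>(1+1/p)x_i(R)$. If that fold is light, then $|M_i|>eR$. Take a union bound and integrate against $pR^{p-1}dR$. By (7) and (10),

$$EY^p\le(1+2pk)ER_0^p+kE\psi(v)^p.$$

Thus $\|M\|_p\le(1+o(1))\sqrt{ceL}\,\|\psi(V/c)\|_p$, uniformly over problems, algorithms and $s$. Since $\sqrt{ceL}<c$, this proves (4) for large $p$. ∎

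## 4 PROGRESSIVE VALIDATION ANALYSIS

Here $M$ is the final value of the martingale $M_t=\sum_{i\le t}(\hat e_i-\bar e_i)$, whose increments are bounded by 1. Let $V_t$ be the sum of its first $t$ conditional variances, so that $V=V_s$. The algorithm can choose how much variance to incur after seeing how the test is going, so no single exponent in a Chernoff bound is suitable. We let the exponent fall as variance accumulates, and keep track of the cost.

Let $\chi(\lambda)=\lambda\phi'(\lambda)-\phi(\lambda)=\sum_{j\ge2}(j-1)\lambda^j/j!$. Comparing coefficients gives, for $\lambda>0$,

$$\phi(\lambda)\le\chi(\lambda)\le\min\{\lambda e^\lambda,\ \phi(2\lambda)/4\},\qquad\chi(\lambda)\le\frac{\lambda^2}{2(1-\lambda/3)^2}\ \text{ if }\lambda<3. \tag{11}$$

**Lemma 3** *Let $\lambda(v)$ be positive and nonincreasing, with $v\chi(\lambda(v))\le p/2$. Put $\Lambda=\lambda(V)$, $\lambda_0=\lambda(0)$ and $B=e^{3p/2-1}/p$. Then*

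$$E\big[\Lambda^{-p}\cosh(\Lambda M)e^{-V\phi(\Lambda)}\big]\le\lambda_0^{-p}+B\,E[\Lambda^{-p}-\lambda_0^{-p}].$$

**Proof.** Let $F_t(\lambda)=\lambda^{-p}e^{\lambda M_t-V_t\phi(\lambda)}$ and $\lambda_t=\lambda(V_t)$. Since $\lambda_t$ is known before example $t$ is drawn, Bennett's bound gives $EF_t(\lambda_t)\le EF_{t-1}(\lambda_t)$.

For $\lambda\le\lambda_{t-1}$, write $y=\lambda M_{t-1}-V_{t-1}\phi(\lambda)$. Then

$$-\lambda F'_{t-1}(\lambda)=\lambda^{-p}e^y\big(p+V_{t-1}\chi(\lambda)-y\big)\le\lambda^{-p}e^y(3p/2-y)\le\lambda^{-p}e^{3p/2-1}.$$

Integrating gives $F_{t-1}(\lambda_t)\le F_{t-1}(\lambda_{t-1})+B(\lambda_t^{-p}-\lambda_{t-1}^{-p})$. Sum over $t$, and average the resulting bounds for $M$ and $-M$. ∎

The first consequence holds for every even moment and every sample size, at the price of an additive term.

**Theorem 4** *Progressive validation is nearly as accurate as a fresh hold-out of size $s/(4e)$. In particular, for hypotheses with values in $[0,1]$, every even $p\ge2$ and every $1\le r\le s/(4e)$,*

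$$\|\hat e-\bar e\|_p\le\|\hat e'_r-\bar e\|_p+2p/r.$$

**Proof.** By (11), we may take $1/\lambda(v)=\sqrt{v/p}+1/3$ in Lemma 3. Since $V\phi(\Lambda)\le p/2$ and $1\le B\le e^{3p/2}/2$, we get $E[\Lambda^{-p}e^{\Lambda|M|}]\le e^{2p}E\Lambda^{-p}$. For $y\ge0$,

$$(y/2p)^p\le e^{y/2-p}\le(1+e^{y-2p})/2.$$

Taking $y=\Lambda|M|$ gives $E|M|^p\le(2p)^pE\Lambda^{-p}$, and so

$$\|M\|_p\le2\sqrt p\,\|\sqrt V\|_p+2p/3. \tag{12}$$

Let $\sigma^2$ be the variance, given the data, of the meta-hypothesis's error on one fresh example. By the law of total variance, $V\le s\sigma^2$.

Now condition on the data, and put $S=r(\hat e'_r-\bar e)$ and $v=r\sigma^2$. The summands of $S$ are independent and lie in an interval of length 1. The zero-bias coupling [7] therefore provides $S^*$ with $|S^*-S|\le1$ and $ES^j=(j-1)vE(S^*)^{j-2}$. Write $a_j=\|S\|_j/\gamma_j$. For even $j\ge4$ we obtain

$$a_j^j\ge v\,(a_{j-2}-1/\gamma_{j-2})_+^{j-2},\qquad\text{so}\qquad a_j\ge\min\{\sqrt v,\ a_{j-2}-1/\gamma_{j-2}\}.$$

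We have $a_2=\sqrt v$, and $\gamma_j^j=(j-1)!!\ge(j/e)^{j/2}$. Summing the losses gives $a_p\ge\sqrt v-\sqrt{ep}$, and hence $\|S\|_p\ge\sqrt{pv/e}-p$.

Removing the conditioning, $\sqrt{p/(er)}\,\|\sigma\|_p\le\|\hat e'_r-\bar e\|_p+p/r$. Since $2\sqrt{p/s}\le\sqrt{p/(er)}$, the theorem follows from (12). ∎

When the error rate is moderate, the norms have order $\sqrt{p/r}$ and the additive term is of lower order. For a very accurate learner, that term can dominate. We now remove it.

**Theorem 5** *The progressive exchange rate satisfies*

$$\limsup_{p\to\infty}c_P(p)\le4e\qquad\text{and}\qquad\sup_{p\ge2}c_P(p)<\infty.$$

**Proof.** Let $\lambda(v)$ be the largest $\lambda\le p$ with $v\chi(\lambda)\le p/2$. It equals $p$ exactly when $v\le v_0:=p/(2\chi(p))$. Put

$$W=(2p/\Lambda)^p\min\{1,V/v_0\}.$$

Subtract $E[\Lambda^{-p}e^{-V\phi(\Lambda)}]$ from both sides of Lemma 3. The integrand on the right is then at most $B\Lambda^{-p}$ when $V>v_0$. When $V\le v_0$, it is $p^{-p}(1-e^{-V\phi(p)})\le\Lambda^{-p}(p/2)V/v_0$. Hence

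$$E\big[(2p/\Lambda)^p(\cosh\Lambda M-1)\big]\le e^{2p}EW.$$

For $y\ge2p$ we have $(y/2p)^p\le3e^{-2p}(\cosh y-1)$. So the event $\Lambda|M|\ge2p$ contributes at most $3EW$ to $E|M|^p$. Outside this event, $|M|^p\le W$ if $V>v_0$, and $|M|^p\le2^pM^2$ if $V\le v_0$. Since $EM^2=EV$,

$$E|M|^p\le4EW+2^pEV. \tag{13}$$

Fix $c>4e$ and write $v=V/c$. By (3), $2^pV\le2c\,4^p\psi(v)^p$. We claim that, uniformly in $V$ as $p\to\infty$,

$$W^{1/p}\le(1+o(1))\,2\sqrt{ec}\;\psi(v). \tag{14}$$

Because $4e<2\sqrt{ec}<c$, (13) and (14) imply (4) for large $p$. There are three ranges of $V$.

- If $V\le v_0$, then (11) and (3) give $W\le2(2e)^pV\le4c(4e)^p\psi(v)^p$.
- If $v_0<V\le1$, then $V\chi(\Lambda)=p/2$, and $\Lambda\to\infty$ uniformly. Take $j=\lceil p/\Lambda\rceil$, so that $1\le j\Lambda/p\le2$. By (11), $v\ge je^{-\Lambda}/(4c)$. Now (2) and $j!\le j^j$ give
$$\psi(v)\ge(1-1/c)\,j\,e^{-j\Lambda/p}\,e^{-v/p}(4c)^{-j/p}\ge(1-o(1))\frac{1-1/c}{e^2}\cdot\frac{2p}\Lambda.$$
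This suffices, since $e^2/(1-1/c)<4e$.
- If $V>1$, put $\lambda=p/(\sqrt{ec}\,\rho(v))$. Since $c>4e$, we have $2\lambda\le p/(e\rho(v))$. Therefore
$$V\chi(\lambda)\le\frac c4\,v\phi(2\lambda)\le\frac c4\Big(\frac{2\lambda e\rho(v)}p\Big)^2\frac p{2e}=\frac p2=V\chi(\Lambda).$$
Thus $\Lambda\ge\lambda$ and $W^{1/p}\le2\sqrt{ec}\,\rho(v)$. Lemma 2 gives (14).

For $p$ in a bounded range, Burkholder's inequality [2] gives $E|M|^p\le C(EV^{p/2}+\sum_iE|\hat e_i-\bar e_i|^p)$. The last sum is at most $EV$. By (3), one value of $c$ then gives (4) throughout the range. ∎

## 5 STOPPING WITHOUT KNOWING THE ORDER

To make progressive validation inaccurate, an algorithm should keep making mistakes only while its measured error is running high. This seems impossible for an algorithm that is retrained from scratch on an unordered set. It cannot tell which examples were tested, much less by which hypotheses.

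Birthday coincidences get around this. If $d$-fold coincidences are rare among all $n$ examples, then the expected number among the first $\alpha n$ is proportional to $\alpha^d$. For widely separated values of $d$, the coincidences therefore appear in essentially disjoint time windows. An algorithm that errs only on examples completing a coincidence can later read off its score in each window by counting.

**Theorem 6** *An order-insensitive algorithm can imitate any finite adaptive rule. Specifically, let $\xi_1,\dots,\xi_m$ be independent Poisson variables with positive means $\mu_1,\dots,\mu_m$, and let $b_j\in\{0,1\}$ be any function of $\xi_1,\dots,\xi_{j-1}$. For each $s$ there are a finite learning problem and a deterministic algorithm, insensitive to example ordering, such that progressive validation always has $s\bar e\le2\sum_j\mu_j$, and*

$$(s\hat e,\ s\bar e)\longrightarrow\Big(\sum_jb_j\xi_j,\ \sum_jb_j\mu_j\Big)\quad\text{in distribution as }s\to\infty.$$

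**Proof.** Take $n=2s$ examples, the first half for training only. Fix $0<\varepsilon<1/2$ and put $\alpha_0=1/2$. Successively choose integers $d_j\ge2$ with $\alpha_{j-1}^{d_j}\le\varepsilon$, and numbers $\alpha_j<1$ with $\alpha_j^{d_j}\ge1-\varepsilon$. *Window $j$* consists of the steps at which the training set has size $t\in[\alpha_{j-1}n,\alpha_jn)$.

The target is $f\equiv0$. An instance has $m$ independent coordinates. The $j$th is uniform on $K_j$ cells, where $n^{d_j}/(d_j!\,K_j^{d_j-1})\to\mu_j$. Call a cell of coordinate $j$ *full* if it holds at least $d_j$ training examples, and *ready* if it holds exactly $d_j-1$.

In window $j$, the algorithm evaluates $b_j$ on the current numbers of full cells in coordinates $1,\dots,j-1$. If the result is 1, it predicts 1 exactly on the ready cells of coordinate $j$, provided their total probability is at most $2\mu_jd_jt^{d_j-1}/n^{d_j}$. In all other cases it predicts 0 everywhere. This rule depends only on the multiset of training examples. Summing the cap over $t$ gives $s\bar e\le2\sum_j\mu_j$.

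Fix a coordinate and drop its subscript from $K$, $d$ and $\mu$. We need three facts about occupancy.

First, the final number of full cells converges to $\mathrm{Poisson}(\mu)$. This is the classical birthday limit [9].

Second, the expected number of full cells at time $\alpha n$ tends to $\mu\alpha^d$. So the probability that some cell fills outside its own window is at most $2\varepsilon\mu+o(1)$.

Third, let $U(\alpha)$ count the cells that are ready or full at time $\alpha n$. Its mean is asymptotic to $(K/n)\mu d\alpha^{d-1}$, and $K/n\to\infty$. Its variance is at most its mean, because the cell indicators are negatively correlated. Thus $nU(\alpha)/K\to\mu d\alpha^{d-1}$ in probability. The convergence is uniform on $[1/2,1]$, because $U$ is monotone and the limit is continuous. The number of full cells is bounded in probability, so the same limit holds for the ready cells alone.

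It follows that, with probability at least $1-2\varepsilon\sum_j\mu_j-o(1)$, the cap never binds and every switch is evaluated on the final counts. On this event an active window $j$ contributes its final count of full cells to $s\hat e$, and contributes $\mu_j(\alpha_j^{d_j}-\alpha_{j-1}^{d_j})+o(1)$ to $s\bar e$. The final counts are independent across coordinates. Letting $\varepsilon\to0$ slowly with $s$ completes the proof. ∎

Put $\tau=\sum_jb_j\mu_j$. By Fatou's lemma and Lemma 1, if (1) holds for these algorithms for all large $s$, then

$$E\Big|\sum_jb_j(\xi_j-\mu_j)\Big|^p\le c^p\,E\,\psi(\tau/c)^p. \tag{15}$$

For a small example, take $\mu_1=\delta$, $\mu_2=1$, $b_1=1$ and $b_2=\mathbf 1[\xi_1\ge1]$. With $p=4$ and $c=1$, the two sides of (15) are $15\delta+O(\delta^2)$ and $5\delta+O(\delta^2)$. So the variance comparison of [1] already fails in the fourth moment, by a factor approaching three. A longer rule gives the sharp rate.

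**Theorem 7** *The progressive exchange rate satisfies*

$$\lim_{p\to\infty}c_P(p)=4e,$$

*and the limit is the same among deterministic algorithms insensitive to example ordering.*

**Proof.** Fix $\eta>0$ and $m$. For large $p$, choose $z>0$ with $\pi:=\Pr[Z\ge z]=e^{-p\eta/2}$, so that $z^2\sim p\eta$. Take $\mu_j=Te^{j\eta}$. Let $b_j=1$ when $\xi_i\ge\mu_i+z\sqrt{\mu_i}$ for every $i<j$.

Divide (15) by $T^{p/2}$ and let $T\to\infty$. All $m$ thresholds are passed with limiting probability $\pi^m$. The left side is therefore at least

$$\pi^m\Big(z\sum_{j=1}^me^{j\eta/2}\Big)^p=\Big(z\,\frac{1-e^{-m\eta/2}}{1-e^{-\eta/2}}\Big)^p.$$

Phase $j$ is the last active one with limiting probability at most $\pi^{j-1}$, and in that case $\tau\le Te^{j\eta}/(1-e^{-\eta})$. The right side is therefore at most

$$c^{p/2}\gamma_p^p\,m\Big(\frac{e^\eta}{1-e^{-\eta}}\Big)^{p/2}.$$

Since $z^2/\gamma_p^2\to e\eta$, we obtain

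$$\liminf_{p\to\infty}c_P(p)\ge e\,\eta\,e^{-\eta}(1-e^{-\eta})\Big(\frac{1-e^{-m\eta/2}}{1-e^{-\eta/2}}\Big)^2.$$

As $m\to\infty$ and then $\eta\to0$, this tends to $4e$. Theorem 5 supplies the upper bound. ∎

In this construction $\|M\|_p$ grows like $\sqrt T$, so the additive term of Theorem 4 is negligible. The constant $4e$ is therefore optimal in that theorem too.

## 6 RELATED WORK, FUTURE WORK, AND CONCLUSIONS

The meta-hypotheses, the use of moments and the fresh benchmark all come from Blum, Kalai and Langford [1]. Later work quantified the variance of the k-fold estimate, both under stability assumptions [10] and in the worst case [11].

The closest results on validation are those of Du, Liu, Li and Guo [5]; see also [14]. For large folds and algorithms that do not know the folds, they find the sharp variance bound. In our terms it makes the estimate worth $n/\big(1+(k-1)(1-\frac1{k-1})^{k-2}\big)$ fresh examples in variance. They also show that this gain disappears in the far tails, because an option that is lucky on the whole sample wins in every fold. Theorem 2 uses that mechanism together with the dilution of a single flawed run. Their tail results reduce the effective test size to one fold. Against the moments of a fresh test of the same meta-hypothesis, we find a further factor of $e\ln k$.

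The factor 4 in $4e$ has a known source. Davis [4] found the best constant comparing the $p$th norm of stopped Brownian motion with that of the square root of the stopping time. This constant is asymptotic to $2\sqrt p$; see Carlen and Krée [3]. The rule in Theorem 7 is a discrete analogue of stopping at a square-root boundary. For martingales with jumps, Hitczenko's decoupling inequality [8] and Pinelis's moment bounds [12] give the correct orders, up to absolute constants. Lemma 3 starts from Freedman's exponential supermartingale [6]. Theorems 5–7 add that rare mistakes do not raise the Brownian constant and that insensitivity to order does not lower it.

The two rates allow a comparison of the procedures. Progressive validation on $2n/k$ examples withholds about $n/k$ from the average run, as the k-fold procedure does. In high moments it is worth $n/(2ek)$ fresh examples, against $n/(ek\ln k)$. It thus has the better guarantee exactly when $k\ge8$. For $k=10$ and order-insensitive algorithms, this reverses the ranking by worst-case variance, where k-fold is worth about $2.2$ folds and progressive validation is worth 2.

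Several questions remain. We have not determined the rates at any fixed $p>2$, or shown that $c_P(p)\le4e$ for every $p$. Our bounds without an additive term assume $\{0,1\}$ predictions and a test set that is large in terms of $p$. The extremal algorithms are built for the purpose, and it would be useful to know which natural algorithms have rates near 1.

In summary, reusing test examples for training has a price that variance does not reveal. In high moments, that price is a factor of $4e$ for progressive validation and $e\ln k$ for k-fold validation, whether or not the algorithm can see the order of its examples.

## References

[1] A. Blum, A. Kalai and J. Langford. Beating the hold-out: Bounds for k-fold and progressive cross-validation. In *Proc. Twelfth Annual Conference on Computational Learning Theory*, 1999.

[2] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

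[3] E. Carlen and P. Krée. $L^p$ estimates on iterated stochastic integrals. *Annals of Probability*, 19:354–368, 1991.

[4] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Mathematical Journal*, 43:697–704, 1976.

[5] H. Du, Z. Liu, X. Li and B. Guo. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

[6] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

[7] L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 7:935–952, 1997.

[8] P. Hitczenko. On a domination of sums of random variables by sums of conditionally independent ones. *Annals of Probability*, 22:453–468, 1994.

[9] V. F. Kolchin, B. A. Sevast'yanov and V. P. Chistyakov. *Random Allocations.* Winston, 1978.

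[10] R. Kumar, D. Lokshtanov, S. Vassilvitskii and A. Vattani. Near-optimal bounds for cross-validation via loss stability. In *Proc. International Conference on Machine Learning*, 2013.

[11] I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554.

[12] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

[13] A. I. Sakhanenko. Estimates in an invariance principle. *Trudy Instituta Matemati
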